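\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\src}{\mathsf{src}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\gate}{\mathsf{gate}}
\DeclareMathOperator{\diag}{diag}

\title{Nearly Uniform Monte Carlo Optimistic Policy Iteration:\\ A Squared-Logarithmic Convergence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen~\cite{Chen2026} showed that scalar-stepsize Monte Carlo optimistic policy iteration can fail to converge under nonuniform state selection. That paper also proposed a sufficient condition for convergence, namely that the ratio $\sigma$ of the largest to the smallest selection probability be below $1/\alpha$, where $\alpha$ is the discount factor. It asked whether this condition can be weakened. We show that the condition is not sufficient, and we determine the correct tolerance up to a doubly logarithmic factor. Let $L=\log(e/(1-\alpha))$. The recursion converges almost surely on every finite MDP if $\sigma-1\le(1-\alpha)/(20L^2)$. For every $\alpha$ close enough to one, it can fail to converge with $\sigma-1=1000(1-\alpha)(\log L)/L^2$. The counterexample lies in a range where the mean field has no crossing cycle. Its oscillation is sustained by greedy selection among many noisy estimates held near a policy tie.
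\end{abstract}

\section{Introduction}\label{sec:introduction}

Monte Carlo optimistic policy iteration (MC-OPI) recomputes a greedy policy after every simulated return. Its asynchronous state-value form is
\begin{equation}\label{eq:recursion}
 J_{t+1}=J_t+\gamma_te_{I_t}\bigl(R_t-J_t(I_t)\bigr),\qquad \Prob(I_t=i)=q_i,
\end{equation}
where $R_t$ estimates the cost, from state $I_t$, of a policy that is greedy for $J_t$. Tsitsiklis~\cite{Tsitsiklis2002} proved convergence for uniform $q$. Chen~\cite{Chen2026} gave a counterexample with discount factor $\alpha=0.95$ in which the condition number
\[
 \sigma=\frac{\max_iq_i}{\min_iq_i}
\]
equals $40$. This leaves the question of how much nonuniformity the algorithm tolerates.

Section~8 of \cite{Chen2026} states, with a proof sketch, that $\sigma<1/\alpha$ is enough, and its second open problem asks for a substantially weaker condition. The proposed scale is natural. The commutator of the update matrix with a transition matrix has size $\sigma-1$, and policy evaluation amplifies it by at most $1/(1-\alpha)$.

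The true tolerance is smaller by an unbounded factor. The threshold $\sigma^*(\alpha)$ for convergence on all finite Markov decision processes (MDPs) satisfies
\begin{equation}\label{eq:headline}
 \sigma^*(\alpha)-1=\frac{1-\alpha}{\bigl(\log\frac1{1-\alpha}\bigr)^{2+o(1)}}
 \qquad(\alpha\uparrow1).
\end{equation}
In particular, no condition of the form $\sigma\le1+c(1-\alpha)$ with a fixed $c>0$ is sufficient.

\paragraph{Contributions.}
We construct a counterexample with $\sigma-1=o(1-\alpha)$. It uses the return estimator and stepsizes of \cite{Chen2026}, works for every tie-breaking rule, and has only two distinct selection probabilities. We also prove a convergence theorem, independent of the numbers of states and actions, that matches the counterexample up to a factor of order $\log\log(1/(1-\alpha))$. We do not close this last gap. Both proofs are analytic. The certified counterexample of \cite{Chen2026} is unaffected.

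\paragraph{Organization.}
Section~\ref{sec:literature} describes earlier work, Section~\ref{sec:algorithm} fixes the model, and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:convergence} proves convergence. Section~\ref{sec:data} constructs the counterexample and Section~\ref{sec:lift} analyzes it, using a selection estimate proved in Appendix~\ref{app:selection}. Sections~\ref{sec:mechanism} and~\ref{sec:discussion} explain the failure of the commutator argument and list open problems.

\section{Literature review and relation to prior work}\label{sec:literature}

\paragraph{Convergence results.}
The residual argument of Tsitsiklis~\cite{Tsitsiklis2002} is the starting point of our convergence proof. Extensions to stochastic shortest paths appear in \cite{Chen2018,Liu2021}. Related Monte Carlo schemes converge under acyclicity assumptions \cite{Lubars2021,Wang2022} or when $\alpha<1/2$ \cite{Delattre2026}. Oliviers and Vinnicombe~\cite{OV2026a} allow arbitrary state frequencies in an action-value scheme that updates the actions of each state equally often. They use the fact that its mean field improves policies monotonically. Our inequality \eqref{eq:window} can be viewed as an approximate state-value analogue of that property. The only general quantitative condition on $\sigma$ that we know for \eqref{eq:recursion} is the one proposed in \cite{Chen2026}.

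\paragraph{Counterexamples.}
Example~5.12 of Bertsekas and Tsitsiklis~\cite{BT1996} and the action-value examples of \cite{OV2026b} adapt the updates to the current estimate. Liu~\cite{Liu2021} reports numerical nonconvergence for fixed nonuniform selection. Chen~\cite{Chen2026} proves it, by certifying an attracting cycle that crosses each tie surface transversally. We borrow from that paper the use of a single small-noise event, obtained from Doob's inequality. A crossing cycle cannot be used in our range of $\sigma$; see Proposition~\ref{prop:no-crossing}.

\paragraph{Discontinuous drifts and ranked particles.}
We use the standard limit-path method of stochastic approximation \cite{Borkar1998,BHS2005}. The counterexample also needs information on the scale of one stepsize, which the limiting differential inclusion does not record. On that scale it resembles an Atlas model \cite{BFK2005}: among many similar particles, the lowest receives a large upward drift, although a typical particle seldom does. No result about Atlas models is used.

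\section{Scalar-stepsize nonuniform MC-OPI and its mean field}\label{sec:algorithm}

Consider a finite MDP with discount factor $\alpha\in(0,1)$ in which costs are minimized. Action sets may depend on the state, since actions can be duplicated. A deterministic policy $\mu$ has cost vector $g_\mu$ and transition matrix $P_\mu$. Write
\[
 T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J,\qquad
 J^\mu=(I-\alpha P_\mu)^{-1}g_\mu .
\]
Let $J^*$ be the optimal cost and let $G(J)=\{\mu:T_\mu J=TJ\}$. Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm.

In \eqref{eq:recursion}, a measurable tie-breaking rule selects $\mu_t\in G(J_t)$. The state $I_t$ is drawn from a fixed positive distribution $q$, independently of the history $\mathcal F_t$. The stepsizes are deterministic and satisfy
\begin{equation}\label{eq:RM}
 0<\gamma_t\le1,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty .
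\end{equation}

\subsection{Sampling model}

We use the geometric-horizon estimator of \cite{Chen2026}. Follow $\mu_t$ from $I_t$ for an independent number of transitions, equal to $n\ge0$ with probability $(1-\alpha)\alpha^n$. If the final state is $i$, put $R_t=g_{\mu_t}(i)/(1-\alpha)$. Then $\E[R_t\mid\mathcal F_t,I_t]=J^{\mu_t}(I_t)$. The returns are bounded, and therefore so are the iterates.

Throughout the paper,
\[
 h=1-\alpha,\quad L=\log(e/h),\quad \eps=\sigma-1,\quad
 \delta_t=q_{\min}\gamma_t,\quad D=\diag(D_i),\quad D_i=q_i/q_{\min}.
\]
Thus $1\le D_i\le1+\eps$, and
\begin{equation}\label{eq:drift}
 J_{t+1}=J_t+\delta_tD(J^{\mu_t}-J_t)+\xi_{t+1},
 \qquad \E[\xi_{t+1}\mid\mathcal F_t]=0,\quad\|\xi_{t+1}\|=O(\gamma_t).
\end{equation}
We use the continuous time $s$ in which iteration $t$ lasts $\delta_t$, and we interpolate the iterates and policies as step functions.

\section{Main results}\label{sec:main}

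\begin{theorem}[Convergence]\label{thm:convergence}
Let $\alpha\in(0,1)$ and suppose that
\[
 \sigma\le1+\frac{1-\alpha}{20L^2}.
\]
Then $J_t\to J^*$ almost surely, for every finite MDP, initial vector, tie-breaking rule, and stepsize sequence satisfying \eqref{eq:RM}. The same holds for any bounded, conditionally unbiased return estimator.
\end{theorem}

\begin{theorem}[Nonconvergence]\label{thm:nonconvergence}
There is $\alpha_0<1$ such that the following holds for every $\alpha\in(\alpha_0,1)$. There are a finite MDP with discount factor $\alpha$, an initial vector $J_0$, a constant $\Gamma<\infty$, and a distribution $q$ taking two values with ratio
\[
 \sigma=1+\frac{1000(1-\alpha)\log L}{L^2},
\]
such that, for every tie-breaking rule and all nonincreasing stepsizes satisfying \eqref{eq:RM},
\[
 \Prob(J_t\text{ does not converge})\ge1-\Gamma\sum_t\gamma_t^2 .
\]
For $\gamma_t=1/(t+N)$, this probability tends to one as $N\to\infty$.
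\end{theorem}

Define $\sigma^*(\alpha)$ as the supremum of the numbers $\bar\sigma$ such that $\sigma\le\bar\sigma$ implies $J_t\to J^*$ almost surely in every instance of Section~\ref{sec:algorithm} with discount factor $\alpha$. The two theorems give \eqref{eq:headline}. Since $1/\alpha-1>1-\alpha$, they also give $\sigma^*(\alpha)<1/\alpha$ for all $\alpha$ near one.

\section{Proof of convergence}\label{sec:convergence}

The proof uses only upper bounds on the Bellman residual. We first record what they imply for limit paths.

Almost surely, both $\sum_t\xi_{t+1}$ and $\sum_tP_{\mu_t}\xi_{t+1}$ converge, since their partial sums are martingales with bounded second moments. Fix such a sample path. Let $\Omega$ be the compact set of limit points of $(J_t)$, and put
\[
 \beta=\max\bigl\{(J^\mu(i)-J(i))^+:\ J\in\Omega,\ \mu\in G(J),\ i\text{ a state}\bigr\}.
\]
The maximum is attained, because there are finitely many policies and each greedy region is closed.

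\begin{lemma}[Limit paths]\label{lem:limit}
Every $J\in\Omega$ equals $x(0)$ for a Lipschitz path $x:\R\to\Omega$ such that $v=D^{-1}\dot x$ and $X=Tx-x$ satisfy, almost everywhere,
\begin{equation}\label{eq:limit}
 v\le\beta\one,\qquad J^*\le x+v\le Tx+\alpha\beta\one,\qquad
 \dot X\le-X-(D-I)v+\eps\beta\one .
\end{equation}
Moreover, $J^*\le J\le J^*+(\alpha\beta/h)\one$ for all $J\in\Omega$.
\end{lemma}

\begin{proof}
Put $\Delta_t=J^{\mu_t}-J_t$ and $X_t=TJ_t-J_t$, so that $\Delta_t=X_t+\alpha P_{\mu_t}\Delta_t$. By compactness, $\Delta_t\le\beta_t\one$ for some nonnegative $\beta_t\to\beta$. Hence
\[
 J^*\le J_t+\Delta_t\le TJ_t+\alpha\beta_t\one .
\]
Use $TJ_{t+1}\le T_{\mu_t}J_{t+1}$ and $D\Delta_t\le\Delta_t+\eps\beta_t\one$ to obtain
\begin{align*}
 X_{t+1}-X_t&\le(\alpha P_{\mu_t}-I)(J_{t+1}-J_t)\\
 &\le\delta_t\bigl(-X_t-(D-I)\Delta_t+\eps\beta_t\one\bigr)+(\alpha P_{\mu_t}-I)\xi_{t+1}.
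\end{align*}
Shift the interpolated iterates to a sequence of times, tending to infinity, along which they tend to $J$. The drift is bounded and the noise tails vanish. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz path $x$ in $\Omega$. On each bounded interval, $\sum\delta_t\Delta_t$ tends to $\int v$. Summing the inequalities above and passing to the limit proves \eqref{eq:limit}.

Finally, $x(0)=\int_0^\infty De^{-Ds}(x+v)(-s)\,ds$. If $B=\max_{J\in\Omega}\|J-J^*\|$, then \eqref{eq:limit} gives $0\le J-J^*\le\alpha(B+\beta)\one$ on $\Omega$. Thus $B\le\alpha\beta/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
By Lemma~\ref{lem:limit} it suffices to prove $\beta=0$. Suppose otherwise, and rescale costs and estimates so that $\beta=1$. Choose $J\in\Omega$ and $\mu\in G(J)$ such that $\Delta=J^\mu-J$ has a coordinate equal to one. Let $x$ be a limit path with $x(0)=J$. Write $P=P_\mu$ and
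\[
 y=2\one-\Delta,\qquad Y(s)=2\one-v(s),\qquad
 Z=\int_0^\infty e^{-s}Y(-s)\,ds,\qquad W=\eps\sum_{n\ge0}\alpha^nP^nZ .
\]
Lemma~\ref{lem:limit} gives $y\ge\one$, $\one\le Y\le(2/h)\one$, and $\dot X\le-X+\eps Y$. Therefore
\begin{equation}\label{eq:residual}
 X(0)\le e^{-s}X(-s)+\eps Z\quad(s\ge0),\qquad X(0)\le\eps Z .
\end{equation}
Since $\Delta=(I-\alpha P)^{-1}X(0)$, we have $\Delta\le W$. We will show that $W\le\frac9{10}y$. This is a contradiction at the coordinate where $\Delta$ and $y$ both equal one.

\medskip\noindent\textbf{Step 1: comparison with the past.}
We have $X(-s)\le T_\mu x(-s)-x(-s)$, and so $(I-\alpha P)^{-1}X(-s)\le J^\mu-x(-s)$. Apply the nonnegative matrix $(I-\alpha P)^{-1}$ to the first inequality in \eqref{eq:residual}. The result is
\begin{equation}\label{eq:window}
 e^{-s}\bigl(x(-s)-x(0)\bigr)\le W-(1-e^{-s})\Delta .
\end{equation}
Let $F(s)=\int_{-s}^0Y$, so that $s\one\le F(s)\le(2s/h)\one$. Because $1\le D_i\le2$,
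\[
 x(-s)-x(0)=D\bigl(F(s)-2s\one\bigr)\ge F(s)-3s\one .
\]
Using $se^{-s}\le1-e^{-s}$ in \eqref{eq:window}, we get
\[
 e^{-s}F(s)\le W+(1-e^{-s})(y-2\one)+3se^{-s}\one\le W+2y .
\]
Now $Z=\int_0^\infty e^{-s}F(s)\,ds$. Splitting the integral at $L$ gives
\begin{equation}\label{eq:Z}
 Z\le L(W+2y)+\frac2h(L+1)e^{-L}\one\le L(W+4y).
\end{equation}

\medskip\noindent\textbf{Step 2: propagation along the Markov chain.}
The identity $\alpha P\Delta=\Delta-X(0)$ and \eqref{eq:residual} give $\alpha Py\le y+\eps Z$. Iterating, $\alpha^nP^ny\le y+W$. Also $\alpha^nP^nW\le W$. Thus \eqref{eq:Z} implies
\[
 \alpha^nP^nZ\le L(5W+4y)\qquad(n\ge0).
\]
Use this bound for $n<n_0=\lceil L/h\rceil$, and use $Z\le(2/h)\one$ for $n\ge n_0$. Since $n_0\le2L/h$, $\alpha^{n_0}\le h/e$, and $\eps\le h/(20L^2)$,
\[
 W\le\frac{2\eps L^2}{h}(5W+4y)+\frac{2\eps}{eh}\one
 \le\frac12W+\frac25y+\frac1{20}y .
\]
Hence $W\le\frac9{10}y$.
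\end{proof}

The two logarithms have different origins. One is the length $L$ of the relevant past, and the other comes from the length $L/h$ of the relevant Markov trajectories. The counterexample uses both.

\section{Counterexample data}\label{sec:data}

The MDP is a ring of identical modules. In each module, a \emph{reservoir} accumulates an overestimate of order $1/h$. When the reservoir drains, the estimate at a \emph{source} starts to decay. The states of a \emph{ladder} follow the source but are updated slightly more often, and this discrepancy temporarily makes a costly policy greedy. The other reservoirs are filled through that policy. A \emph{gate} determines when they can use it.

From now on $\alpha$ is sufficiently close to one, and all numerical inequalities are understood in that range.

\subsection{Parameters}

Set
\[
 \eps=\frac{1000h\log L}{L^2},\quad \eta=L^{-2},\quad\tau=\log\frac1\eta,\quad
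 K=\Bigl\lfloor\frac L4\Bigr\rfloor,\quad
 d=\Bigl\lfloor\frac L{4\tau}\Bigr\rfloor+2,\quad\theta=(d-2)\tau .
\]
Both $K$ and $\theta$ lie in $[L/5,L/4]$. For a scale $M>0$ fixed below, put
\[
 \bar M=Me^{-\theta},\qquad a=e^{-\eps\theta}+\frac{\eps\eta^3}4,\qquad
 b=\frac{\eps\eta^3\bar M}4,\qquad \ell(x)=ax-b .
\]
Then $\ell(\bar M)=Me^{-\sigma\theta}$ and $\eps L/6\le1-a\le\eps L/4$. Define
\[
 \nu=\frac1a-\alpha^2,\qquad\rho=\frac\nu{\alpha h},\qquad
 \phi_k=\frac{\rho^{k-K}}3\quad(0\le k\le K).
\]
As $\alpha\uparrow1$ we have $\eps L/h\to0$, so $\nu/h\to2$ and $(1-a\alpha^2)/h\to2$. In particular $2\le\rho\le e$ and $\nu<\alpha^2$. Let
\begin{equation}\label{eq:V}
 V_K=\frac{\alpha^2b}{1-\alpha^2},\qquad
 V_k=\frac{b/a+\nu V_{k+1}}{1-\alpha^2}\quad(k<K).
\end{equation}
These numbers are proportional to $M$. Choose $M$ so that $\phi_0V_0=2$.

\begin{lemma}[Gain and scale]\label{lem:parameters}
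We have $\phi_0\bar M\le\eta^3$ and $M\le5h^{-1/2}$. The increasing function $w(x)=\sigma\ell(x)-ax$ satisfies
\begin{equation}\label{eq:w}
 2b\le w(x)\le\frac b{5h}\qquad\text{for }\eta^3\bar M\le x\le\bar M .
\end{equation}
\end{lemma}

\begin{proof}
We have $V_K\ge b/(3h)\ge\eta^4\bar M$ and
\begin{equation}\label{eq:gain}
 \frac{V_0}{V_K}\ge\Bigl(\frac\nu{1-\alpha^2}\Bigr)^K
 \ge\Bigl(1+\frac{\eps L}{12h}\Bigr)^{L/5}
 \ge\exp\Bigl(\frac{\eps L^2}{65h}\Bigr)\ge L^{15}.
\end{equation}
Hence $\phi_0\bar M=2\bar M/V_0\le2L^{-7}\le\eta^3$. It follows that $M\le e^\theta/\phi_0\le3e^{L/2}\le5h^{-1/2}$. On the stated interval, $w(x)=\eps ax-\sigma b$ lies between $(4a-\sigma)b$ and $4b/\eta^3$.
\end{proof}

Finally, put $H=\lceil1/h\rceil+1$, $\kappa_1=0$, and $\kappa_i=\alpha(\kappa_{i-1}+\frac12)$ for $2\le i\le H$. Then $\kappa_H\ge1/(4h)$, so Lemma~\ref{lem:parameters} gives $30M/\kappa_H\le\alpha$.

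\subsection{States and actions}

There is a cost-free absorbing state $\dagger$. Its estimate starts at zero and remains zero. We specify an action by its affine action value $g+\sum_i\omega_iJ(i)$, where $\omega_i\ge0$ and $\sum_i\omega_i\le\alpha$. This action costs $g$, moves to $i$ with probability $\omega_i/\alpha$, and otherwise moves to $\dagger$.

There are $p$ modules, indexed modulo $p$. Module $j$ has a gate $\gate_j$, a source $\src_j$, reservoir states $\res_{j,i}$ for $1\le i\le H$, and ladder states $(j,k,m)$ for $0\le k\le K$ and $1\le m\le N_k$. We call $k$ the level and $m$ the copy. The integers $N_k$ and $p$ are chosen later. The \emph{supply actions} of module $l$ are
\[
 A_{l,m}(J)=-\eta^2+\tfrac12J(l,0,m)+\eta J(\gate_l),\qquad1\le m\le N_0 .
\]
Here is the full list of actions. Free copy indices range over all their values.
\[
\begin{array}{lll}
\toprule
\text{state}&\text{action}&\text{action value}\\
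\midrule
\gate_j&\text{idle}&0\\
&\text{supply}&A_{l,m}(J),\quad l\notin\{j-1,j\}\\[3pt]
\res_{j,i}&\text{idle}&\kappa_i\\
&\text{supply}&\kappa_i+A_{l,m}(J),\quad l\notin\{j-d,\ldots,j+1\}\\
&\text{drain }(i\ge2)&\alpha J(\res_{j,i-1})\\[3pt]
\src_j&\text{hold}&M\\
&\text{release}&(30M/\kappa_H)J(\res_{j,H})\\[3pt]
(j,k,m)&\text{down}&\phi_kJ(\src_j)\\
&\text{up }(k<K)&\phi_kb/a+\alpha^2J(j,k,m)+\alpha hJ(j,k+1,m')\\
&\text{up }(k=K)&\phi_K\alpha^2b+\alpha^2J(j,K,m)+\phi_K(1-a\alpha^2)J(\src_j)\\
\bottomrule
\end{array}
\]
The weights of every action sum to at most $\alpha$, and in the last row they sum to at most $\alpha-h/4$. Let $q_i$ be proportional to $\sigma=1+\eps$ at ladder states and to $1$ at all other states.

The vector equal to $-3\eta^2$ away from $\dagger$, and to zero at $\dagger$, is mapped above itself by every $T_\mu$. Therefore
\begin{equation}\label{eq:floor}
 J^\mu\ge-3\eta^2\one\qquad\text{for every policy }\mu .
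\end{equation}

\subsection{Initial condition}

Set $J_0(\gate_0)=0$, and set every other gate estimate to $1$. For $d\le j<p$, set
\[
 J_0(\res_{j,i})=\kappa_i+1,\qquad J_0(\src_j)=M,\qquad J_0(j,k,m)=\phi_kM .
\]
The modules $0\le j<d$ start as if they had been released at the negative times $r_j=(j-d)\tau+3$:
\[
 J_0(\res_{j,i})=0,\qquad J_0(\src_j)=Me^{r_j},\qquad
 J_0(j,k,m)=\begin{cases}\phi_k\ell(Me^{r_j}),&j=0,1,\\ \phi_kMe^{\sigma r_j},&2\le j<d.\end{cases}
\]

\section{Stochastic analysis}\label{sec:lift}

Write $u=J^{\mu_t}$ for the true value of the current policy. We call $J(i)$ the \emph{estimate} and $u(i)$ the \emph{value} of state $i$. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$. In particular, they do not depend on $p$ or on the $N_k$. All estimates and returns are bounded by such a constant.

\subsection{The small-noise event}

We use finitely many test functions $f_t(J)$, namely the coordinates and the functions in Appendix~\ref{app:selection}. Each is Lipschitz in $J$, uniformly in $t$. Hence the martingale
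\[
 \sum_{t<n}\bigl(f_t(J_{t+1})-\E[f_t(J_{t+1})\mid\mathcal F_t]\bigr)
\]
has increments $O(\gamma_t)$. Let $\mathcal E_\zeta$ be the event that all these martingales stay in $[-\zeta,\zeta]$ forever. For a fixed MDP and a fixed $\zeta>0$, Doob's inequality gives
\begin{equation}\label{eq:doob}
 \Prob(\mathcal E_\zeta)\ge1-\Gamma\sum_t\gamma_t^2
\end{equation}
for some finite $\Gamma$. We take $\Gamma\ge\zeta^{-2}$, so that we may also assume $\gamma_0\le\zeta$.

The rest of the argument is deterministic and takes place on $\mathcal E_\zeta$. The parameters are chosen in the order $\alpha$, $(N_k)$, $p$, $\zeta$. The symbol $o(1)$ now denotes an error that can be made arbitrarily small, uniformly over modules and times, by taking $p$ large and then $\zeta$ small. Variation of constants in \eqref{eq:drift} gives, for all continuous times $s'<s$,
\begin{equation}\label{eq:filter}
 J_s(i)=e^{-D_i(s-s')}J_{s'}(i)+\int_{s'}^sD_ie^{-D_i(s-r)}u_r(i)\,dr+o(1).
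\end{equation}
The error here is at most $C\zeta$, whatever the length of the interval.

\subsection{One ladder}

Drop the module index and define
\[
 z_{k,m}=J(k,m)/\phi_k-\ell(J(\src)).
\]
Since $\alpha h\phi_{k+1}=\nu\phi_k$ and $\alpha^2+\nu=1/a$, the action value of up minus that of down is
\begin{equation}\label{eq:guard}
 \phi_k(\alpha^2z_{k,m}+\nu z_{k+1,m'})\quad(k<K),\qquad
 \phi_K\alpha^2z_{K,m}\quad(k=K).
\end{equation}
Suppose that $u(\src)=0$. Backward induction on $k$ gives
\begin{equation}\label{eq:values}
 u(k,m)=0\ \text{ if down is chosen},\qquad
 \frac b{3h}\le\frac{u(k,m)}{\phi_k}\le V_k\ \text{ if up is chosen}.
\end{equation}
The upper bound is attained when every ladder state reachable from $(k,m)$ under the current policy chooses up.

\begin{lemma}[Approach to the ties]\label{lem:approach}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Suppose that $u(\src)=M$ on an interval which either has length at least $p/2$, or starts with $J(\src)=M$ and $J(k,m)=\phi_kM$ for all $k,m$. At its end, $J(\src)=M+o(1)$ and $J(k,m)=\phi_kM+o(1)$.
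\item Suppose that, at some time $s\in[r,r+\theta]$,
\[
 J(\src)=Me^{-(s-r)}+o(1),\qquad J(k,m)=\phi_kMe^{-\sigma(s-r)}+o(1)
\]
for all $k,m$, and that $u(\src)=0$ from then until $r+\theta$. At time $r+\theta$, every $z_{k,m}$ is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At the vector with source coordinate $M$ and ladder coordinates $\phi_kM$, every $z_{k,m}$ equals $M-\ell(M)>0$. By \eqref{eq:guard}, each ladder action at level $k$ has action value at least $\phi_kM$ there. Thus $u(\src)=M$ implies $u(k,m)\ge\phi_kM$. By \eqref{eq:filter}, all $z_{k,m}$ are positive after time $C$, and in the second case they are positive throughout. All ladder states then choose down, so $u(k,m)=\phi_kM$. Apply \eqref{eq:filter} again.

(ii) Let $\Psi(x)=Me^{-\sigma x}-\ell(Me^{-x})$. Then $\Psi(\theta)=0$, and on $[0,\theta]$
\[
 (e^{\sigma x}\Psi(x))'=-e^{\sigma x}w(Me^{-x})<0 .
\]
Hence $\Psi>0$ on $[0,\theta)$. As long as all $z_{k,m}$ are positive, the ladder values are zero and $z_{k,m}=\Psi(s-r)+o(1)$ at time $s$. This lasts at least until $r+\theta-o(1)$. The estimates change by $o(1)$ in the remaining time.
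\end{proof}

Call a module \emph{active} on an interval $\mathcal I$ of length at most $3\tau$ if all $z_{k,m}$ are $o(1)$ at the left endpoint and, throughout $\mathcal I$,
\[
 u(\src)=0,\qquad\eta^3\bar M-o(1)\le J(\src)\le\bar M+o(1).
\]
The next statement is the step at which the randomness of the algorithm is essential. It is proved in Appendix~\ref{app:selection}.

\begin{proposition}[Selection of the costly policy]\label{prop:selection}
There are integers $N_0,\ldots,N_K$, depending only on $\alpha$, with the following property. If a module is active on $\mathcal I$, then throughout $\mathcal I$
\[
 -o(1)\le\min_mJ(0,m)\le2\eta^3,\qquad0\le u(0,m)\le2\quad\text{for all }m .
\]
Outside a subset of $\mathcal I$ of measure at most $\eta^4$, every copy $m$ that minimizes $J(0,m)$ has $u(0,m)=2$.
\end{proposition}

\subsection{Circulation around the ring}

Write $x_j=J(\gate_j)$. Call module $j$ \emph{open} if $\min_mA_{j,m}(J)<0$ and \emph{closed} if $\min_mA_{j,m}(J)>0$. A supply action of a closed module is never greedy, because the idle action is cheaper. By \eqref{eq:floor} and \eqref{eq:filter}, all estimates are at least $-3\eta^2-o(1)$. Together with Proposition~\ref{prop:selection}, this gives
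\begin{equation}\label{eq:gates}
\begin{gathered}
 \text{any module with }x_j\ge3\eta\text{ is closed};\\
 \text{an active module is closed if }x_j>\eta+\eta^2\text{ and open if }x_j<\eta-\eta^2 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvergence}]
We construct times $0=s_0<s_1<\cdots$ at which
\begin{equation}\label{eq:invariant}
 x_l(s_l)\le\eta-10\eta^2,\qquad|x_{l+1}(s_l)-1|\le20\eta,\qquad
 x_j(s_l)\ge4\eta\quad(j\not\equiv l\bmod p).
\end{equation}
The interval $[s_l,s_{l+1})$ is called \emph{tick} $l$. Each tick will have the following properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item All modules other than $l$ and $l+1$ are closed. Every gate has value at most $2$, and every $\res_{j,i}$ has value at most $\kappa_i+2$.
\item Outside a set of measure at most $13\eta$, module $l$ is open, module $l+1$ is closed, and $|A_{l,m}(u)-1|\le2\eta$ for every $m$ minimizing $A_{l,m}(J)$.
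\item $|s_{l+1}-s_l-\tau|\le40\eta$.
\end{enumerate}
The initial vector satisfies \eqref{eq:invariant} for $l=0$. Suppose that \eqref{eq:invariant} holds at $s_l$ and that all earlier ticks satisfy (T1)--(T3). Let $s_{l+1}$ be the first time after $s_l$ at which one of the following occurs:
\[
 \text{(a) }x_{l+1}\le\eta-10\eta^2;\qquad
 \text{(b) }x_j\le3\eta\text{ for some }j\not\equiv l,l+1;\qquad
 \text{(c) }s=s_l+\tau+1 .
\]
By \eqref{eq:gates}, all modules other than $l$ and $l+1$ are closed on $[s_l,s_{l+1})$. Steps 1--3 show that each module $j\in\{l,l+1\}$ is active on an interval containing this one. Here $j$ is kept as an integer, so that it also identifies the current passage around the ring.

\medskip\noindent\textbf{Step 1: the reservoir fills.}
Suppose that $j\ge d$. During each of the earlier ticks numbered $\max(0,j+2-p),\ldots,j-d-1$, reservoir $j$ may use the module bearing the number of the tick. If $\res_{j,i}$ does not drain, its value is at least $\kappa_i+1-2\eta$ outside the exceptional sets in (T2). On those sets it is at least $\kappa_i-3\eta^2$. By \eqref{eq:filter}, the estimate of a state that has stopped draining exceeds $\kappa_i+3/4$ after time $C$ and stays above that level.

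The state $\res_{j,1}$ never drains, and $\res_{j,i}$ does not drain while $J(\res_{j,i-1})>\kappa_{i-1}+1/2$. By induction on $i$, all reservoir estimates exceed $\kappa_i+3/4$ after time $C$. The source then holds. If $j\ge p-1$, there are $p-d-2$ of these ticks, so the source holds for time at least $p/2$. If $d\le j\le p-2$, the initial condition makes the reservoir bounds valid from time zero, and the source holds from time zero. In both cases Lemma~\ref{lem:approach}(i) applies. By (T1), at time $s_{j-d}$ we also have
\[
 \kappa_i+3/4\le J(\res_{j,i})\le\kappa_i+2+o(1).
\]
The errors obtained here do not depend on the errors in earlier passages, so no error accumulates.

\medskip\noindent\textbf{Step 2: the source is released.}
On $[s_{j-d},s_{l+1})$, every module available to reservoir $j$ is closed. Its states can only idle or drain, and hence $0\le u(\res_{j,i})\le\kappa_i$. From time $s_{j-d}+2$ onward,
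\[
 J(\res_{j,i})\le\kappa_i+2e^{-2}+o(1)<\kappa_i+1/2 .
\]
All states with $i\ge2$ therefore drain, and all reservoir values are zero.

Up to time $s_{j-d}+2$ we have $J(\res_{j,H})\ge e^{-2}\kappa_H>\kappa_H/30$, so the source still holds. Afterward $J(\res_{j,H})$ decays exponentially at rate one, up to an error $o(1)$, from a level at most $\kappa_H+1/2$. It passes $\kappa_H/30$ within a time interval of length $o(1)$. Thus there is a time
\begin{equation}\label{eq:release}
 r_j\in[s_{j-d}+3,\ s_{j-d}+6]
\end{equation}
such that $u(\src_j)=M$ until $r_j-o(1)$ and $u(\src_j)=0$ on $[r_j,s_{l+1})$. The hypotheses of Lemma~\ref{lem:approach}(ii) hold at $r_j$.

If $j<d$, the reservoir starts at zero and continues to drain, so $u(\src_j)=0$ on $[0,s_{l+1})$. With the convention $s_n=n\tau$ for $n<0$, the prescribed time $r_j$ satisfies \eqref{eq:release}. For $2\le j<d$, Lemma~\ref{lem:approach}(ii) applies from time zero. For $j=0,1$, all $z_{k,m}$ vanish at time zero.

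\medskip\noindent\textbf{Step 3: the timing is correct.}
Since $40\eta d\le1$ and $\tau\ge7$, property (T3) and \eqref{eq:release} give, for $j\in\{l,l+1\}$,
\[
 s_l-r_j\ge(d-1)\tau-7\ge\theta,\qquad
 s_l+\tau+1-r_j\le(d+1)\tau-1<\theta+3\tau .
\]
Moreover, $J(\src_j)=Me^{-(s-r_j)}+o(1)$ after release. Module $j$ is therefore active on $[\max(0,r_j+\theta),s_{l+1})$, which contains tick $l$.

\medskip\noindent\textbf{Step 4: the gates advance.}
During tick $l$, only active modules can be used. The largest gate value $U$ thus satisfies $U\le\max(0,1+\eta U)$, so $U\le2$. Every chosen supply action has $A_{j,m}(u)\le2$, and induction on $i$ gives the reservoir bound in (T1).

The state $\gate_{l+1}$ can use neither module $l$ nor module $l+1$. Its value is zero, and
\begin{equation}\label{eq:decay}
 x_{l+1}(s)=x_{l+1}(s_l)e^{-(s-s_l)}+o(1).
\end{equation}
By \eqref{eq:invariant}, this rules out (c). While $x_{l+1}>\eta+\eta^2$, module $l+1$ is closed. Then $\gate_l$ has value zero, so $x_l\le\eta-10\eta^2+o(1)$ and module $l$ is open. Once $x_{l+1}\le\eta+\eta^2$, the tick ends within time $12\eta$, by \eqref{eq:decay}. With Proposition~\ref{prop:selection}, this proves (T2).

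Every $\gate_j$ with $j\not\equiv l,l+1$ may use module $l$. Its value is within $2\eta$ of one outside the exceptional set, and lies in $[-3\eta^2,2]$ on that set. Formula \eqref{eq:filter} gives $x_j\ge4\eta-65\eta^2-o(1)>3\eta$, which rules out (b). The tick therefore ends by (a), and \eqref{eq:decay} gives (T3). Since the tick lasts at least $\tau-1$, the same formula gives $|x_j(s_{l+1})-1|\le20\eta$ for these $j$.

During the last $7\eta$ time units of the tick, \eqref{eq:decay} gives $x_{l+1}<\eta-\eta^2$. Module $l+1$ is then open, and $\gate_l$ has value at least $1-2\eta$ outside a set of measure $\eta^4$. Its value is always at least $-3\eta^2$, so $x_l(s_{l+1})\ge4\eta$. This proves \eqref{eq:invariant} for $l+1$ and completes the induction.

\medskip
On $\mathcal E_\zeta$, every gate estimate is below $\eta$ infinitely often and above $1-20\eta$ infinitely often. Hence $J_t$ does not converge, and \eqref{eq:doob} gives the probability bound.
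\end{proof}

\section{Mechanism and separation from crossing cycles}\label{sec:mechanism}

The commutator estimate of \cite{Chen2026} does exclude cycles of the kind certified there. We include its short application for comparison.

\begin{proposition}[No crossing cycles]\label{prop:no-crossing}
Let $\sigma<1/\alpha$. Suppose that $x$ is a periodic solution of $\dot x=D(J^{\mu(s)}-x)$, where $\mu(s)\in G(x(s))$ changes finitely often per period. Then $x\equiv J^*$.
\end{proposition}

\begin{proof}
The residual $X=Tx-x$ is continuous. Between switches it satisfies
\[
 \dot X=-D\Bigl(X-\alpha(D^{-1}P_\mu D-P_\mu)(I-\alpha P_\mu)^{-1}X\Bigr).
\]
The second term in parentheses has norm at most $(\alpha\eps/h)\|X\|$. Integrating from $-\infty$ gives $\sup\|X\|\le(\alpha\eps/h)\sup\|X\|$. Since $\alpha\eps<h$, we obtain $X=0$.
\end{proof}

This proof needs an equality for the residual. For the stochastic recursion, one has only $TJ_{t+1}\le T_{\mu_t}J_{t+1}$. The commutator estimate then bounds the positive part of the residual by a multiple of its full norm, and does not control the negative part. This is the gap in the sketch in \cite{Chen2026}.

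The counterexample exploits that gap. A reservoir state that uses a supply action chooses the ladder copy with the lowest estimate. This estimate is at most $2\eta^3$, while the value of the same copy is almost always $2$. Updates tend to raise that copy, but another copy then takes its place. The residual at the reservoir state stays close to $-1$, and a chain of $1/h$ such residuals supports an error of order $1/h$.

Only a factor of order $h^{1/2}$ in amplitude is spent on waiting for time $\theta\asymp L$ and on passing through $K\asymp L$ ladder levels. In return, \eqref{eq:gain} increases the ratio of value to estimate by $\exp(\Omega(\eps L^2/h))$. The same quantity $\eps L^2/h$ decides Step~2 of the convergence proof.

\section{Discussion and future directions}\label{sec:discussion}

Theorem~\ref{thm:nonconvergence} answers the second open problem of \cite{Chen2026} negatively, for conditions that depend only on $\sigma$ and $\alpha$ and for $\alpha$ near one. No choice of norm or Lyapunov function can improve the tolerance in Theorem~\ref{thm:convergence} by more than a factor $O(\log L)$. The counterexample is asymptotic. We have not optimized $\alpha_0$, and the numbers of copies supplied by the proof are very large.

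\paragraph{Open problems.}
\begin{enumerate}[leftmargin=2em]
\item Is the factor $\log L$ necessary? The construction needs the gain in \eqref{eq:gain} to be a power of $L$, whereas the convergence proof stops working at a constant gain.
\item How does the threshold depend on the number of states? In particular, how small can a counterexample with $\sigma<1/\alpha$ be?
\end{enumerate}

\appendix

\section{Proof of the selection proposition}\label{app:selection}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
All sets of times below are subsets of $\mathcal I$, and $\operatorname{Leb}$ denotes their measure. We write $\gamma=\gamma_t$ for the current stepsize. We first confine each copy to within a bounded number of steps of its tie. We then show that, among sufficiently many copies, the lowest is almost always below the tie.

\medskip\noindent\textbf{Step 1: confinement.}
We claim that, for each fixed $\Lambda\ge1$,
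\begin{equation}\label{eq:tight}
 \operatorname{Leb}\{|z_{k,m}|>\Lambda\gamma\}\le B_k(\Lambda)+o(1),
\end{equation}
where $B_k$ depends only on $\alpha,N_{k+1},\ldots,N_K$, and $B_k(\Lambda)\to0$ as $\Lambda\to\infty$. It is important that $B_k$ does not depend on $N_k$.

Put $z=z_{k,m}$. Since $u(\src)=0$, the conditional mean of its increment is
\[
 \delta_t(\chi-\sigma z),\qquad\chi=\sigma u(k,m)/\phi_k-w(J(\src)).
\]
Only two states affect $z$, so the conditional second moment of the increment is at most $C\delta_t\gamma$. By \eqref{eq:w} and \eqref{eq:values}, we have $\chi\le-b$ when down is chosen and $\chi\ge b$ when up is chosen.

Let $\mathcal B$ be the set of times at which $|z_{k+1,m'}|>\sqrt\Lambda\,\gamma$ for some $m'$. For $k=K$, let $\mathcal B$ be empty. Outside $\mathcal B$, if $|z|>\sqrt\Lambda\,\gamma$, then every expression in \eqref{eq:guard} has the sign of $z$, because $\nu<\alpha^2$. In that case $\chi\operatorname{sgn}(z)\le-b$.

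Use the test function $\psi_t(z)=(z^2+\Lambda^2\gamma_t^2)^{1/2}$. It satisfies
\[
 |\psi_t'|\le\min\Bigl(1,\frac{|z|}{\Lambda\gamma}\Bigr),\qquad
 z\psi_t'\ge0,\qquad\psi_t''\le\frac1{\Lambda\gamma},
\]
and $|\psi_t'|\ge1/2$ when $|z|>\Lambda\gamma$. By Taylor's formula, the conditional mean change of $\psi_t(z)$ in iteration $t$ is at most
\[
 \delta_t\Bigl(\psi_t'(z)\chi+\frac C\Lambda\Bigr)
 \le\delta_t\Bigl(-\frac b2\one_{\{|z|>\Lambda\gamma\}}+C\one_{\mathcal B}+\frac C{\sqrt\Lambda}\Bigr).
\]
The stepsizes are nonincreasing, so $\psi_{t+1}\le\psi_t$. The test function is nonnegative, and it is $o(1)$ at the start of $\mathcal I$. Summing on the event $\mathcal E_\zeta$ gives
\[
 \operatorname{Leb}\{|z|>\Lambda\gamma\}\le C\operatorname{Leb}(\mathcal B)+C\Lambda^{-1/2}+o(1).
\]
Backward induction proves \eqref{eq:tight} with
\[
 B_K(\Lambda)=C\Lambda^{-1/2},\qquad
 B_k(\Lambda)=CN_{k+1}B_{k+1}(\sqrt\Lambda)+C\Lambda^{-1/2}.
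\]

\medskip\noindent\textbf{Step 2: the copies rarely crowd near their minimum.}
Fix a level $k$. Let $\mathcal C$ be the set of times at which all $z_{k,m}$ are nonnegative and at least half of them are at most $\Lambda\gamma$.

Under any policy, a trajectory from a ladder state reaches $\dagger$ within $K+1$ transitions with probability at least $h^{K+1}/4$. Indeed, an up action below level $K$ advances one level with probability $h$, and every other ladder action leads to $\dagger$ with probability at least $h/4$. The sampled return is therefore zero with probability at least $(\alpha h)^{K+1}/4$. On $\mathcal C$ we also have $J(k,m)\ge\phi_k\ell(J(\src))\ge\phi_0\eta^3\bar M/2$. Fix $c>0$ below both of these bounds.

For $\lambda>0$, define
\[
 f_t(J)=-\frac{\gamma_t}\lambda\log\Bigl(\frac1{N_k}\sum_me^{-\lambda J(k,m)/\gamma_t}\Bigr),\qquad
 \pi_m=\frac{e^{-\lambda J(k,m)/\gamma_t}}{\sum_{m'}e^{-\lambda J(k,m')/\gamma_t}} .
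\]
The function $f_t$ is $1$-Lipschitz and lies between the smallest and largest estimates at level $k$. The power-mean inequality gives $f_{t+1}\le f_t$. If copy $m$ is updated by $\gamma\omega$, where $\omega=R_t-J(k,m)$, then $f_t$ changes by
\begin{equation}\label{eq:softmin}
 -\frac\gamma\lambda\log\bigl(1+\pi_m(e^{-\lambda\omega}-1)\bigr)\le\gamma\pi_m\omega\le C\gamma\pi_m .
\end{equation}
The first inequality is concavity in $\omega$.

Suppose that $N_k\ge2e^{\lambda(\Lambda+c)}$. On $\mathcal C$, at least half the estimates are within $\Lambda\gamma$ of the smallest, so $\pi_m\le2e^{\lambda\Lambda}/N_k\le e^{-\lambda c}$ for every $m$. Given that copy $m$ is updated, we have $\omega\le-c$ with probability at least $c$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the left side of \eqref{eq:softmin} is then at most $-\gamma\pi_m(e^{\lambda c}-1)/(2\lambda)$.

Each copy is selected with probability $\sigma\delta_t/\gamma$, and $\sum_m\pi_m=1$. The conditional mean change of $f_t$ is thus at most
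\[
 \sigma\delta_t\Bigl(C-\frac{c(e^{\lambda c}-1)}{2\lambda}\one_{\mathcal C}\Bigr).
\]
Sum over $\mathcal I$ and use $|f_t|\le C$ to obtain
\begin{equation}\label{eq:crowding}
 \operatorname{Leb}(\mathcal C)\le\frac{C\lambda}{e^{\lambda c}-1}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: choice of the numbers of copies.}
Average \eqref{eq:tight} over $m$. The times at which more than half the $z_{k,m}$ exceed $\Lambda\gamma$ have measure at most $2B_k(\Lambda)+o(1)$. With \eqref{eq:crowding}, this gives
\[
 \operatorname{Leb}\{\min_mz_{k,m}\ge0\}\le2B_k(\Lambda)+\frac{C\lambda}{e^{\lambda c}-1}+o(1).
\]
For $k=K,K-1,\ldots,0$ in turn, choose $\Lambda$ and $\lambda$ so that the first two terms sum to at most $\eta^4/(2K+2)$. Then choose $N_k\ge2e^{\lambda(\Lambda+c)}$. These choices depend only on $\alpha$. They involve finitely many test functions in each module: one $f_t$ per level, and the functions $\psi_t(z_{k,m})$ for the chosen values of $\Lambda$ and their first $K$ iterated square roots. These are the functions included in $\mathcal E_\zeta$.

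\medskip\noindent\textbf{Step 4: the greedy path.}
Outside a set of measure at most $\eta^4$, we now have $\min_mz_{k,m}<0$ at every level. At such a time, \eqref{eq:guard} shows that each lowest copy strictly prefers up to down. Below level $K$, its chosen action points to a lowest copy of the next level. By \eqref{eq:V}, every lowest copy at level zero has value $\phi_0V_0=2$, however ties are broken.

The bounds $0\le u(0,m)\le2$ follow from \eqref{eq:values}, and \eqref{eq:filter} then gives $J(0,m)\ge-o(1)$. At the left endpoint of $\mathcal I$ and at every nonexceptional time, Lemma~\ref{lem:parameters} gives
\[
 \min_mJ(0,m)\le\phi_0\ell(J(\src))+o(1)\le\eta^3+o(1).
\]
Every time in $\mathcal I$ is preceded by such a time at distance at most $2\eta^4$. By \eqref{eq:filter}, the minimum is therefore at most $\eta^3+4\sigma\eta^4+o(1)\le2\eta^3$ throughout $\mathcal I$.
\end{proof}

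\begin{thebibliography}{99}

\bibitem{BFK2005}
A.~D. Banner, R.~Fernholz, and I.~Karatzas.
Atlas models of equity markets.
\emph{Annals of Applied Probability}, 15(4):2296--2330, 2005.

\bibitem{BHS2005}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin.
Stochastic approximations and differential inclusions.
\emph{SIAM Journal on Control and Optimization}, 44(1):328--348, 2005.

\bibitem{BT1996}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{Borkar1998}
V.~S. Borkar.
Asynchronous stochastic approximations.
\emph{SIAM Journal on Control and Optimization}, 36(3):840--851, 1998.

\bibitem{Chen2018}
Y.~Chen.
On the convergence of optimistic policy iteration for stochastic shortest path problem.
arXiv:1808.08763, 2018.

\bibitem{Chen2026}
Y.~Chen.
Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: A certified counterexample.
arXiv:2606.15978, 2026.

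\bibitem{Delattre2026}
S.~Delattre and N.~Fournier.
Markov decision processes: On the convergence of the Monte-Carlo first-visit algorithm.
\emph{SIAM Journal on Control and Optimization}, 64(3):1672--1697, 2026.

\bibitem{Liu2021}
J.~Liu.
On the convergence of reinforcement learning with Monte Carlo Exploring Starts.
\emph{Automatica}, 129:109693, 2021.

\bibitem{Lubars2021}
J.~Lubars, A.~Winnicki, M.~Livesay, and R.~Srikant.
Optimistic policy iteration for MDPs with acyclic transient state structure.
arXiv:2102.00030, 2021.

\bibitem{OV2026a}
O.~Oliviers and G.~Vinnicombe.
Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates.
arXiv:2606.10580, 2026.

\bibitem{OV2026b}
O.~Oliviers and G.~Vinnicombe.
Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts.
arXiv:2606.15247, 2026.

\bibitem{Tsitsiklis2002}
J.~N. Tsitsiklis.
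On the convergence of optimistic policy iteration.
\emph{Journal of Machine Learning Research}, 3:59--72, 2002.

\bibitem{Wang2022}
C.~Wang, S.~Yuan, K.~Shao, and K.~W. Ross.
On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning.
In \emph{International Conference on Learning Representations}, 2022.

\end{thebibliography}

\end{document}
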